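\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}

\title{Low-rank prior-to-posterior maps on random subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the function space formulation of Bardsley, Cui, Marzouk, and Wang, the randomize-then-optimize (RTO) sampler moves a draw from a Gaussian prior along an $r$--dimensional subspace that is chosen before the draw is seen. We ask how close to the posterior a move of this kind can get. For Lipschitz forward models and prior eigenvalues of order $i^{-\beta}$, the best fixed subspace leaves a worst-case total variation error of order $r^{-\beta/2}$. We show that a \emph{random} subspace, independent of the draw, the data, and the forward model, reduces this error to $\exp(-c\,r^{\beta+1}\log r)$, and that the order of the exponent is optimal. A single random direction already gives a stretched exponential rate, through an explicit reflection. The gain requires that the move depend on the whole draw, as it does in RTO: mixing likelihood-informed subspace approximations improves their worst-case error by at most a factor of order $\sqrt{\log r}$. Under a smooth, noise-free form of the RTO invertibility condition, our bound is also uniform in the observational noise.
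\end{abstract}

\section{Introduction}

In a Bayesian inverse problem on function space, finitely many observations update a prior measure on an infinite-dimensional parameter \cite{stuart}. Many algorithms confine this update to a subspace of moderate dimension $r$. The relation between $r$ and the attainable accuracy is then a basic limit on what they can do.

This relation has been studied in depth for \emph{ridge approximations}, which change the law of $r$ coordinates and draw the others independently from the prior. Optimal choices are known for linear problems \cite{carere,spantini}. For nonlinear problems, likelihood-informed subspaces \cite{lis} admit error certificates based on logarithmic Sobolev and Poincar\'e inequalities \cite{cuitong,zahm}, which have been sharpened by dimensional versions of these inequalities \cite{li}. Lazy maps \cite{lazy} realize ridge approximations by transport; see \cite{baptista} for recent work on transport and truncation in function space. The certificates are controlled by the trailing eigenvalues of a diagnostic operator, and in general they decay algebraically when the prior spectrum does.

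Randomize-then-optimize (RTO) \cite{rto} has a different low-rank structure. Bardsley, Cui, Marzouk, and Wang \cite{bcmw} show that an RTO proposal differs from a prior draw by an element of a fixed finite-dimensional subspace. That element depends on \emph{all} coordinates of the draw, including those that stay unchanged. Their discussion also suggests mixing RTO proposals from different linearization points, which would make the subspace random. This leads to our question: \emph{how many directions, chosen before a prior draw is seen, are needed to turn it into a posterior draw?}

We find that the two features together change the answer from a power of the inverse error to a fractional power of its logarithm, although neither does so alone. Section~\ref{sec:background} makes the question precise and states the rates. In Section~\ref{sec:one}, we give an explicit move along one random direction, whose error is exponentially small in the inverse square root of the neglected prior variance. In Section~\ref{sec:many}, we reach the optimal rate by estimating how often a random affine subspace meets an arbitrary set in Gaussian space. Two earlier lines of work are related to this step. Marton's coupling \cite{marton} turns a draw from a product measure into a draw from a nearby measure by changing few coordinates, but those coordinates depend on the draw. Random hyperplane sections and one-dimensional marginals of arbitrary sets are studied in \cite{chakrabarti,klartag}, whereas we need projections of small codimension.

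Section~\ref{sec:lower} proves the lower bounds. They cover every ridge approximation, however its subspace is selected, so no refinement of the certificates above can match our rate. In Section~\ref{sec:noise}, we use the RTO subspace to remove the dependence on the noise level. Section~\ref{sec:example} applies the results to the elliptic example of \cite{bcmw}.

\section{Background}\label{sec:background}

We first describe the targets, then distinguish two kinds of low-rank update, and finally compare their errors.

\subsection{Target distribution}

Let $\cH$ be a separable Hilbert space with prior $\mu=\N(0,\Gamma)$. The covariance has an orthonormal eigenbasis $(e_i)$ and summable eigenvalues $\gamma_1\ge\gamma_2\ge\dots>0$. We write
\[
u_i=\langle u,e_i\rangle,\qquad u^{>r}=\sum_{i>r}u_ie_i,\qquad E_r=\mathrm{span}(e_1,\dots,e_r),\qquad \tau_r=\sum_{i>r}\gamma_i ,
\]
and call $v_i=u_i/\sqrt{\gamma_i}$ the whitened coordinates. The posterior is
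\begin{equation}\label{eq:post}
\nu=f\mu,\qquad f=Z^{-1}e^{-\ell},\qquad \ell(u)=\tfrac12|G(u)|^2 ,
\end{equation}
where $G:\cH\to\R^m$ is the data residual, scaled so that the noise has identity covariance. Let $\cG_K$ be the set of $K$--Lipschitz maps $G$ with $|G(0)|\le K$.

It is useful to have a larger class that is stable under marginalization. Let $\cL_L$ consist of all $\ell:\cH\to[0,\infty)$ with
\begin{equation}\label{eq:class}
\ell(0)\le L,\qquad |\ell(u)-\ell(u')|\le L\,(1+\|u\|+\|u'\|)\,\|u-u'\| .
\end{equation}
If $G\in\cG_K$, then $\frac12|G|^2\in\cL_{K^2}$. The following lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:marg}
Let $\ell\in\cL_L$, and let $a$ be a centered Gaussian vector in $\cH$ with $\E\|a\|^2\le\tau$. Then $\bar\ell(b)=-\log\E\, e^{-\ell(a+b)}$ belongs to $\cL_{L'}$, where $L'$ depends only on $L$ and $\tau$. In particular, taking $a\sim\mu$ gives $Z\ge e^{-L'}$.
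\end{lemma}

\subsection{Two kinds of low-rank update}

Let $V$ be a finite-dimensional subspace of the Cameron--Martin space $\Gamma^{1/2}\cH$. Let $P$ be the projector onto $V$ that is orthogonal in the Cameron--Martin inner product, extended measurably to $\cH$. For $\zeta\sim\mu$, the parts $P\zeta$ and $(\I-P)\zeta$ are independent. Consider
\begin{equation}\label{eq:update}
u=(\I-P)\zeta+w,\qquad w\in V .
\end{equation}
If $w$ is independent of $(\I-P)\zeta$, we call the law of $u$ a \emph{ridge measure}. If $w$ is unrestricted, we call $u$ a \emph{displacement} of $\zeta$ along $V$. The RTO mapping is a displacement, because the equation it solves for $w$ involves $(\I-P)\zeta$ through the forward model \cite[Section~4.2]{bcmw}.

Now let $V$ be a random finite-dimensional subspace. For probability measures $\rho,\rho'$ on $\cH$, define
\begin{equation}\label{eq:dV}
d_V(\rho,\rho')=\inf\,\uP(u-\zeta\notin V).
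\end{equation}
The infimum is over joint laws of $(V,\zeta,u)$ in which $V$ has its given law, $\zeta\sim\rho$ is \emph{independent of $V$}, and $u\sim\rho'$. Thus $d_{\{0\}}$ is the total variation distance.

\begin{lemma}\label{lem:triangle}
If $V$ and $V'$ are independent, then $d_{V+V'}(\rho,\rho'')\le d_V(\rho,\rho')+d_{V'}(\rho',\rho'')$.
\end{lemma}

\begin{proof}
Take a coupling for each term on the right. Draw $(V,\zeta,u')$ from the first, and draw $V'$ independently. Then draw $u''$ from its conditional law given $(V',u')$ in the second. The variables $\zeta,V,V'$ are independent and $u''\sim\rho''$. A union bound gives the claim.
\end{proof}

It follows that $d_V(\mu,\nu)$ is the infimum of the total variation errors of all procedures that draw $V$ and then displace an independent prior draw along it. One inequality is the lemma with $V'=\{0\}$. For the other, replace $u$ by $\zeta$ on the event in \eqref{eq:dV}.

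\subsection{Worst-case errors}

We compare four formats of rank at most $r$: ridge measures, arbitrary mixtures of ridge measures with varying subspaces, displacements along a fixed subspace, and displacements along a random subspace. For each format, take the infimum of the total variation distance to $\nu$, and then the supremum over $G\in\cG_K$. In particular, subspaces may be adapted to $G$.

\begin{theorem}\label{thm:main}
Suppose that $\gamma_i\asymp i^{-\beta}$ with $\beta>1$, and let $K\ge2$ and $m\ge1$. As $r\to\infty$, the worst-case errors are as follows, with constants independent of $m$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Fixed subspace & Random subspace\\
\midrule
Ridge measure & $\Theta(r^{-\beta/2})$ & $\Omega(r^{-\beta/2}/\sqrt{\log r})$ and $O(r^{-\beta/2})$\\[2pt]
Displacement & $\Theta(r^{-\beta/2})$ & $\exp\big(-\Theta(r^{\beta+1}\log r)\big)$\\
\bottomrule
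\end{tabular}
\end{center}
The last rate is attained by a random subspace whose law depends only on $\Gamma$ and $r$.
\end{theorem}

The three algebraic upper bounds follow from a known argument (cf.\ \cite{cuitong,zahm}). For $G\in\cG_K$, the density $f$ is $(K/Z)$--Lipschitz. By the Gaussian Poincar\'e inequality, the ridge measure with density $\E_\mu[f\mid u_1,\dots,u_r]$ is therefore within $\sqrt{\gamma_{r+1}}\,K/Z$ of $\nu$. The remaining assertions are Theorem~\ref{thm:upper} and Propositions~\ref{prop:lowrand} and~\ref{prop:lowalg}.

\section{One random direction}\label{sec:one}

Algorithm~\ref{alg:one} adds a single direction to $E_r$. Given independent uniform signs $\eps_i\in\{-1,1\}$, put
\begin{equation}\label{eq:chi}
\chi=\sum_{i>r}\eps_i\gamma_ie_i,\qquad \eps\cdot u=\sum_{i>r}\eps_iu_i .
\end{equation}
The vector $\chi$ has squared Cameron--Martin norm $\tau_r$, and $\eps\cdot u$ is its Cameron--Martin pairing with $u$. For $u\sim\mu$, this pairing has law $\N(0,\tau_r)$.

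\begin{algorithm}[h]
\caption{Displacement along $E_r+\R\chi$}\label{alg:one}
\begin{algorithmic}[1]
\State Independently draw the signs $\eps$, two prior samples $\zeta,\zeta'$, and a uniform angle $\omega\in(0,\pi/2)$.
\State Set $z=\zeta\cos\omega+\zeta'\sin\omega$ and $\eta=\zeta\sin\omega-\zeta'\cos\omega$.
\State Compute $h=\frac\pi2\,(\eps\cdot\nabla f(z))\,(\eps\cdot\eta)$.
\State With probability $\min\{1,\max\{0,-h\}\}$, set $\tilde u=\zeta-2\tau_r^{-1}(\eps\cdot\eta)\sin\omega\;\chi$. Otherwise set $\tilde u=\zeta$.
\State Draw $u$ from the posterior conditioned on $u^{>r}=\tilde u^{>r}$.
\end{algorithmic}
\end{algorithm}

We use the Gaussian Sobolev space $W^{1,p}(\mu)$. It is the closure of the $C^1_b$ functions of finitely many coordinates in the norm $\|f\|_p+\|\nabla f\|_p$, where the gradient is taken in $\cH$ and $\|\cdot\|_p$ is the $L^p$ norm. A function obeying the increment bound in \eqref{eq:class} lies in every such space, with gradient at most $L(1+2\|u\|)$ in norm.

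\begin{theorem}\label{thm:one}
Let $\nu=f\mu$ be any probability measure with $f\in W^{1,p}(\mu)$, $p\ge2$. The output of Algorithm~\ref{alg:one} satisfies $u-\zeta\in E_r+\R\chi$, and its law is within total variation distance
\begin{equation}\label{eq:one}
\big(2p\sqrt{\tau_r}\,\|\nabla f\|_p\big)^p
\end{equation}
of $\nu$. If $f$ depends only on $u^{>r}$, the same bound holds for $\tilde u$, and hence for $d_{\R\chi}(\mu,\nu)$.
\end{theorem}

\begin{proof}
The argument combines the Gaussian rotation of Maurey and Pisier \cite{pisier} with the sign flip that generates skew-symmetric distributions, familiar from the Barker proposal \cite{barker}.

Given $(\eps,\omega)$, the vectors $z$ and $\eta$ are independent prior draws. Khintchine's inequality and the Gaussian moment bound each contribute a factor $\sqrt p$, so
\begin{equation}\label{eq:hp}
\|h\|_p\le\tfrac\pi2\,p\sqrt{\tau_r}\,\|\nabla f\|_p .
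\end{equation}
Let $f_r=\E_\mu[f\mid u^{>r}]$. We claim that
\begin{equation}\label{eq:hmean}
\E[h\mid\zeta^{>r}]=f_r(\zeta)-\E_\mu f .
\end{equation}
Both sides are linear in $f$, so by \eqref{eq:hp} we may assume that $f$ is a $C^1_b$ function of finitely many coordinates. Averaging $h$ over the signs and over the first $r$ coordinates of $z$ gives
\[
\tfrac\pi2\langle\nabla f_r(z),\eta\rangle=-\tfrac\pi2\,\partial_\omega f_r(\zeta\cos\omega+\zeta'\sin\omega).
\]
Averaging over $\omega$ gives $f_r(\zeta)-f_r(\zeta')$, and \eqref{eq:hmean} follows.

The reflection $\eta\mapsto\eta-2\tau_r^{-1}(\eps\cdot\eta)\chi$ is an involution that preserves the law of $(\eps,\omega,z,\eta)$ and changes the sign of $h$. Since $\zeta=z\cos\omega+\eta\sin\omega$, line~4 applies exactly this reflection. Let $[h]$ denote $h$ clipped to $[-1,1]$. A state with $h<0$ sends the fraction $-[h]$ of its mass to its mirror image. After line~4, the state therefore has density $1+[h]$ with respect to its original law.

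Consequently $\tilde u^{>r}$ has density $1+\E[\,[h]\mid\zeta^{>r}]$ with respect to its prior marginal. By \eqref{eq:hmean}, the $L^1$ distance from this density to $f_r$ is at most $\E|h-[h]|\le\E|h|^p$. Line~5 adds no error, so \eqref{eq:hp} yields \eqref{eq:one}. If $f=f_r$, the first $r$ coordinates are independent of the rest and prior distributed under both $\nu$ and the law of $\tilde u$. Line~5 can then be omitted.
\end{proof}

\begin{remark}
For $G\in\cG_K$, choose $p=Z/(2eK\sqrt{\tau_r})$, which is at least $2$ for large $r$. The error is then at most
\[
\exp\Big(-\frac{Z}{2eK\sqrt{\tau_r}}\Big).
\]
This holds for every trace-class prior. In the setting of Theorem~\ref{thm:main}, it already decays faster than every power of $r$.
\end{remark}

\section{Random subspaces with the optimal rate}\label{sec:many}

To use many directions efficiently, we pass to the dual of \eqref{eq:dV}. We need the following theorem of Strassen \cite[Theorem~11]{strassen}. Let $\rho_1,\rho_2$ be probability measures on Polish spaces $S_1,S_2$, and let $\mathcal R\subset S_1\times S_2$ be closed and nonempty. Some coupling gives $\mathcal R$ probability at least $1-\delta$, provided that
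\begin{equation}\label{eq:strassen}
\rho_2(U)\le\rho_1\{s_1:(s_1,s_2)\in\mathcal R\text{ for some }s_2\in U\}+\delta
\end{equation}
for every open $U\subset S_2$. Our task is thus to show that $\zeta+V$ meets each open set with nearly at least its posterior probability. We first treat random lines in $\R^n$, then random subspaces of $\R^n$, and finally function space.

\subsection{Random lines}

Let $\mu_n$ be the standard Gaussian measure on $\R^n$, and put $\delta_n=(n\log n)^{-1/2}$. Below, $A\subset\R^n$ is $\sigma$--compact and $B$ is its complement. For a subspace $V$, the set $A+V$ is again $\sigma$--compact, with complement
\[
B_V=\{x:x+V\subset B\}.
\]
We write $B_\theta$ when $V=\R\theta$, and take $\theta$ uniform on the unit sphere.

\begin{lemma}\label{lem:line}
There are universal constants $c_1\in(0,1/32]$ and $n_0\ge3$ such that the following hold for $n\ge n_0$.
\begin{enumerate}
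\item[(a)] If $\min\{\mu_n(A),\mu_n(B)\}=e^{-t^2}$ with $0<t\le16\sqrt n$, then $\E\mu_n(B\setminus B_\theta)\ge c_1\delta_n\,t\,e^{-t^2}$.
\item[(b)] If $\mu_n(B)=e^{-t^2}$ with $t>0$, then $\E\mu_n(B_\theta)\le(4\sqrt n/t)\,\mu_n(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X,Y\sim\mu_n$ be independent, and set
\[
a=\delta_n/100,\qquad \bar a=\sqrt{1-a^2},\qquad x^\pm=\bar aX\pm aY,\qquad\theta=Y/|Y| .
\]
The vectors $x^\pm$ are standard Gaussian and exchangeable, with correlation $\varrho=1-2a^2$. On the event $\mathcal C=\{x^+\in B,\ x^-\in A\}$ we have $x^+\in B\setminus B_\theta$.

Let $S$ be whichever of $A,B$ has smaller measure. Borell's theorem \cite{borell} states that half-spaces minimize $\uP(x^+\in S,\ x^-\notin S)$ among sets of given measure. Let $g,g'$ be independent standard normals, and define $z\ge0$ by $\uP(g>z)=e^{-t^2}$. Since $\sqrt{1-\varrho^2}\ge a$,
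\begin{equation}\label{eq:cross}
\uP(\mathcal C)\ge\uP\big(g>z,\ \varrho g+\sqrt{1-\varrho^2}\,g'\le z\big)\ge\uP(g'\le-1)\,\uP(z<g\le z+a)\ge c\,a\,t\,e^{-t^2}
\end{equation}
with a universal $c>0$. The last step uses $at\le1$ and the fact that the normal hazard rate on $[z,\infty)$ is at least $\max\{z,1/2\}$, which is comparable to $t$.

We next remove the event $\mathcal D=\{a\langle x^+,Y\rangle>1\}$. Let $x$ be the one of $x^\pm$ that lies in $S$ on $\mathcal C$. Then $Y=\pm ax+\bar aW$, where $W\sim\mu_n$ is independent of $x$. Using $x^+=x^-+2aY$, we get
\[
a\langle x^+,Y\rangle\le a|\langle x,Y\rangle|+2a^2|Y|^2\le a|\langle x,W\rangle|+2a^2|x|^2+4a^2|W|^2 .
\]
Each of $|x|,|W|$ exceeds $25\sqrt n$ with probability at most $e^{-288n}\le e^{-32n}e^{-t^2}$. Otherwise the last two terms sum to at most $1/2$. Given any $x$ with $|x|\le25\sqrt n$, the variable $a\langle x,W\rangle$ is normal with variance at most $1/(16\log n)$. Hence
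\[
\uP(\mathcal C\cap\mathcal D)\le(2e^{-32n}+2n^{-2})\,e^{-t^2}.
\]
Since $t\ge\sqrt{\log2}$, this is at most half of the lower bound in \eqref{eq:cross} for large $n$.

Finally, given $Y$, the density of $x^+$ with respect to $\mu_n$ at a point $w$ is at most $\bar a^{-n}e^{a\langle w,Y\rangle}$. Outside $\mathcal D$ it is at most $3$. Thus $\uP(\mathcal C\setminus\mathcal D)\le3\,\E\mu_n(B\setminus B_\theta)$, which proves (a).

(b) The set $B_\theta\subset B$ is invariant under translation along $\theta$, and $\uP(|g|\le1)\ge1/2$. Therefore
\[
\E\mu_n(B_\theta)\le2\int_B\uP\big(x\in B_\theta,\ |\langle x,\theta\rangle|\le1\big)\,\mu_n(dx).
\]
A coordinate of $\theta$ has density at most $\sqrt n/2$, so the integrand is at most $2\sqrt n/t$ when $|x|\ge t/2$. When $|x|<t/2$, note that $x\in B_\theta$ implies $x+Y\in B$. By the Cauchy--Schwarz inequality,
\[
\uP(x+Y\in B)\le\mu_n(B)^{1/2}e^{|x|^2/2}\le e^{-3t^2/8}\le1/t .
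\]
This proves (b).
\end{proof}

\subsection{Lipschitz perturbations of a Gaussian}

\begin{proposition}\label{prop:block}
Put $c_0=(c_1/24)^2$. Let $n\ge n_0$ and $1\le k\le n$, and let $V$ be the span of $k$ independent uniform directions in $\R^n$. Let $\rho\propto e^{\psi}\mu_n$ be a probability measure, where $\psi$ is $\Lambda$--Lipschitz. Suppose that $T>0$ and
\begin{equation}\label{eq:cond}
\Lambda^2n\log n\le c_0k,\qquad \Lambda\sqrt T\le c_0\,k\log\big(2+\sqrt{T/n}\big).
\end{equation}
Then every $\sigma$--compact set $A$ satisfies $\rho(A)\le\E\mu_n(A+V)+e^{-T}$.
\end{proposition}

\begin{proof}
We may assume that $\Lambda>0$, $0<\mu_n(A)<1$, and $\int\psi\,d\mu_n=0$. The first condition in \eqref{eq:cond} gives $\Lambda\le1$ and $24\Lambda\le c_1k\delta_n$.

Gaussian concentration \cite{ledoux} gives $\int e^{p\psi}d\mu_n\le e^{p^2\Lambda^2/2}$ for all real $p$. Let $\mu_n(S)=e^{-t^2}\le1/2$. H\"older's inequality with exponent $\sqrt2\,t/\Lambda\ge1$ shows that the averages of $e^{\psi}$ and $e^{-\psi}$ over $S$ are at most $e^{\sqrt2\Lambda t}$. By Jensen's inequality, the former is also at least $e^{-\sqrt2\Lambda t}$. The normalizing constant of $\rho$ lies in $[1,e^{\Lambda^2/2}]$, so
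\begin{equation}\label{eq:tilt}
e^{-3\Lambda t}\mu_n(S)\le\rho(S)\le e^{3\Lambda t}\mu_n(S).
\end{equation}

Let $q$ be the supremum of $\E\mu_n(B'_\theta)/\mu_n(B')$ over subsets $B'\subset B$ with positive measure and $\sigma$--compact complement. Adding the directions one at a time gives
\begin{equation}\label{eq:iterate}
1-\E\mu_n(A+V)=\E\mu_n(B_V)\le q^k\mu_n(B).
\end{equation}
If $\mu_n(B')=e^{-s^2}\le1/2$, the two parts of Lemma~\ref{lem:line} imply
\begin{equation}\label{eq:ratio}
\E\mu_n(B'_\theta)/\mu_n(B')\le1-c_1\delta_n\min\{s,16\sqrt n\}.
\end{equation}

\emph{Case 1: $\mu_n(B)=e^{-t^2}\le1/2$.} We must show that $\E\mu_n(B_V)\le\rho(B)+e^{-T}$. This is immediate if $t^2\ge T$. Otherwise, by \eqref{eq:tilt} and \eqref{eq:iterate}, it suffices to prove $q^k\le e^{-3\Lambda t}$. For $t\le16\sqrt n$, this follows from \eqref{eq:ratio} and $24\Lambda\le c_1k\delta_n$. For $16\sqrt n<t<\sqrt T$, Lemma~\ref{lem:line}(b) gives $q\le4\sqrt n/t$. Since $x\mapsto\log(2+x)/x$ is decreasing,
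\[
k\log\frac1q\ge\frac k3\log\Big(2+\frac t{\sqrt n}\Big)\ge\frac{kt}{3\sqrt T}\log\big(2+\sqrt{T/n}\big)\ge\frac{\Lambda t}{3c_0}\ge3\Lambda t .
\]

\emph{Case 2: $\alpha=\mu_n(A)=e^{-t^2}<1/2$.} We use the Loomis--Whitney inequality for product probability measures \cite{finner}. It states that the geometric mean of $\mu_n(A+E)$, over the $k$--dimensional coordinate subspaces $E$, is at least $\alpha^{1-k/n}$. Passing to the arithmetic mean and averaging over orthonormal bases gives
\[
\E\mu_n(A+V)\ge\alpha\,e^{kt^2/n}.
\]
By \eqref{eq:tilt}, this proves the claim if $kt\ge3\Lambda n$.

If $kt<3\Lambda n$, the first condition in \eqref{eq:cond} gives $t\le\sqrt n$ and $24\Lambda t\le1$. In particular, $\rho(A)\le\alpha(1+6\Lambda t)$. We also have $q\le1-c_1\delta_n\alpha t$. For sets $B'$ of measure greater than $1/2$, this follows from Lemma~\ref{lem:line}(a), because $\alpha\sqrt{\log(1/\alpha)}$ increases on $(0,1/2]$. For the other sets it follows from \eqref{eq:ratio}, because $\alpha t\le\sqrt{\log2}$. Hence $q^k\le e^{-24\Lambda\alpha t}\le1-12\Lambda\alpha t$, and
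\[
\E\mu_n(A+V)\ge1-(1-\alpha)(1-12\Lambda\alpha t)\ge\alpha(1+6\Lambda t)\ge\rho(A).\qedhere
\]
\end{proof}

\subsection{The construction on function space}

Put $s=\lfloor r/4\rfloor$ and $N=2^ss$. For $j=0,\dots,s-1$, let $V_j$ be the span of $\lceil2^{-j}s\rceil$ uniform directions in the block of whitened coordinates $2^js<i\le2^{j+1}s$. Let $\chi$ be as in \eqref{eq:chi}, with $N$ in place of $r$. All these directions are independent. The subspace
\begin{equation}\label{eq:V}
V=E_s+V_0+\dots+V_{s-1}+\R\chi
\end{equation}
lies in the Cameron--Martin space and has dimension at most $4s\le r$.

\begin{theorem}\label{thm:upper}
Suppose that $\gamma_i\le C_\gamma i^{-\beta}$ with $\beta>1$. There are $c>0$ and $r_0$, depending only on $L$, $C_\gamma$, and $\beta$, such that for all $r\ge r_0$ and all $\nu\propto e^{-\ell}\mu$ with $\ell\in\cL_L$, the subspace \eqref{eq:V} satisfies
\[
d_V(\mu,\nu)\le\exp\big(-c\,r^{\beta+1}\log r\big).
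\]
\end{theorem}

\begin{proof}
Let $T=\kappa s^{\beta+1}\log s$, where $\kappa\in(0,1]$ will be chosen below. Constants $C$ depend only on $L$, $C_\gamma$, and $\beta$.

Let $\nu_n$ be the measure obtained from $\nu$ by redrawing the first $n$ coordinates independently from the prior. By Lemma~\ref{lem:marg}, it has density $f_n(u)=Z^{-1}e^{-\ell_n(u^{>n})}$, with $\ell_n\in\cL_C$ and $Z^{-1}\le C$. We apply Lemma~\ref{lem:triangle} along the chain
\[
\mu\to\nu_N\to\nu_{N/2}\to\dots\to\nu_{2s}\to\nu_s\to\nu .
\]
The last link is exact: $d_{E_s}(\nu_s,\nu)=0$. For the first link, we have $\|\nabla f_N\|_p\le C\sqrt p$ and $\tau_N\le C2^{-(\beta-1)s}$. Theorem~\ref{thm:one} with $p=T$ therefore gives $d_{\R\chi}(\mu,\nu_N)\le e^{-T}$ for large $s$. It remains to show that
\begin{equation}\label{eq:link}
d_{V_j}(\nu_{2n},\nu_n)\le Ce^{-T},\qquad n=2^js .
\end{equation}

Write $k=\lceil2^{-j}s\rceil$, $\gamma=C_\gamma n^{-\beta}$, and $\xi=\gamma T$. Let $\Pi$ be the nearest-point projection onto the centered ball of radius $R=\sqrt{\tau_0}+\sqrt{2\xi}$ in $\cH$, and define
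\[
\tilde\nu\propto\exp\big(-\ell_n(\Pi u^{>n})\big)\,\mu .
\]
Gaussian concentration gives $\mu(\|u^{>n}\|>R)\le e^{-T}$. The unnormalized densities of $\tilde\nu$ and $\nu_n$ lie in $[0,1]$ and agree outside this event. Thus the two measures are within $Ce^{-T}$ in total variation.

Let $x=(v_{n+1},\dots,v_{2n})$, and obtain $\tilde\nu'$ from $\tilde\nu$ by redrawing $x$ independently from $\mu_n$. The same operation sends $\nu_n$ to $\nu_{2n}$, so $\tilde\nu'$ is within $Ce^{-T}$ of $\nu_{2n}$. Under $\tilde\nu$, the law of $x$ given all other coordinates is proportional to $e^\psi\mu_n$, where $\psi$ has Lipschitz constant at most
\[
\Lambda=C\sqrt\gamma\,(1+\sqrt\xi).
\]

We now verify \eqref{eq:cond}. Since $\xi\le C_\gamma\kappa\,k\log s$,
\[
\Lambda^2n\log n\le Cn^{1-\beta}(\log n)^2\,k\le c_0k
\]
for large $s$. Also $\Lambda\sqrt T=C(\sqrt\xi+\xi)$. If $n\le s^2$, then
\[
\Lambda\sqrt T\le C\sqrt\kappa\,k\log s,\qquad\log\big(2+\sqrt{T/n}\big)\ge\tfrac14(\beta-1)\log s ,
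\]
the latter for $s$ large in terms of $\kappa$. We fix $\kappa$ so small that $C\sqrt\kappa\le c_0(\beta-1)/4$. If $n>s^2$, then $\xi\le C_\gamma s^{1-\beta}\log s$, which tends to zero. In both cases the second condition holds for large $s$.

Apply Proposition~\ref{prop:block} to the sections of an open set $U\subset\cH$, and integrate over the coordinates outside the block. This gives $\tilde\nu(U)\le\E\,\tilde\nu'(U+V_j)+e^{-T}$. It is condition \eqref{eq:strassen} for the closed relation $u-\zeta\in V_j$ between $(\zeta,V_j)$ and $u$, where $V_j$ ranges over the Grassmannian of the block. Hence $d_{V_j}(\tilde\nu',\tilde\nu)\le e^{-T}$, and Lemma~\ref{lem:triangle} gives \eqref{eq:link}. Summing over the chain yields $d_V(\mu,\nu)\le(1+Cs)e^{-T}$, as required.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section, $\gamma_i\asymp i^{-\beta}$ and $r$ is large. All examples use one observation, and can be padded with zeros when $m>1$. Put $n=2r$ and $x(u)=(v_1,\dots,v_n)$. For a subspace $V$ of dimension at most $r$, choose an $r$--dimensional subspace $E\subset\R^n$ orthogonal to $x(V)$. Displacement along $V$ leaves the orthogonal projection $x_E$ of $x$ onto $E$ unchanged. We write $Q_k$ for a chi-squared variable with $k$ degrees of freedom.

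\begin{proposition}\label{prop:lowrand}
Let $G(u)=(1+\|u\|^2)^{1/2}$, which belongs to $\cG_1$, and put $M=r/\gamma_{2r}$. Every random subspace of dimension at most $r$ satisfies
$d_V(\mu,\nu)\ge\frac12\exp(-M\log M)$.
\end{proposition}

\begin{proof}
Under $\nu$, the $v_i$ are independent with laws $\N(0,(1+\gamma_i)^{-1})$. If $u-\zeta\in V$, then $|x(u)|\ge|x_E(\zeta)|$. Since $\zeta$ is independent of $V$, the variable $|x_E(\zeta)|^2$ has the law of $Q_r$. Writing $\gamma=\gamma_{2r}\le1$, we obtain
\[
d_V(\mu,\nu)\ge\uP(Q_r>t)-\uP\big(Q_{2r}/(1+\gamma)>t\big)
\]
for every $t$. At a point $w>0$, the ratio of the density of $Q_{2r}/(1+\gamma)$ to that of $Q_r$ is at most
\[
(1+\gamma)^r(w/2)^{r/2}e^{-\gamma w/2}\le(2w)^{r/2}e^{-\gamma w/2}.
\]
The right side decreases for $w\ge M$. At $w=t=2M\log M$ it equals $(4\log M/M)^{r/2}$, which is at most $1/2$. Hence $d_V(\mu,\nu)\ge\frac12\uP(Q_r>t)\ge\frac12\uP(Q_2>t)=\frac12e^{-t/2}$.
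\end{proof}

\begin{proposition}\label{prop:lowalg}
There is $c>0$ such that the following hold for every large $r$.
\begin{enumerate}
\item[(a)] For some $G\in\cG_2$, every fixed $V$ of dimension at most $r$ has $d_V(\mu,\nu)\ge c\,r^{-\beta/2}$.
\item[(b)] For some $G\in\cG_2$, every mixture of ridge measures of rank at most $r$ is at total variation distance at least $c\,r^{-\beta/2}/\sqrt{\log r}$ from $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g:\R^n\to[-1,1]$ be $\lambda$--Lipschitz with $\lambda\ge1$, and set
\[
\alpha=\frac{\sqrt{\gamma_n}}{2\lambda}\le\frac12,\qquad G(u)=\big(2-2\log(1+\alpha g(x(u)))\big)^{1/2}.
\]
Then $1\le G\le2$, the map $G$ is $1$--Lipschitz, and $\nu\propto(1+\alpha g)\mu$.

(a) Let $g(x)=[\,|x|-\sqrt n\,]$, where brackets again denote clipping to $[-1,1]$, and take $\lambda=1$. The event $S=\{|x_E|^2>r\}$ is invariant under displacement along $V$. Thus
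\[
d_V(\mu,\nu)\ge\nu(S)-\mu(S)=\frac{\alpha\,\mathrm{Cov}_\mu(1_S,g)}{1+\alpha\E_\mu g}.
\]
The covariance does not depend on $E$. By the central limit theorem it converges to $\mathrm{Cov}(1_{\{g_1>0\}},[(g_1+g_2)/2])>0$, where $g_1,g_2$ are independent standard normals.

(b) Let $\omega^2=2\beta\log r/r$ and $g(x)=\cos(\omega\min\{|x|^2,4n\})$, and take $\lambda=8\sqrt{\beta\log r}$. We test against $\phi(x)=\cos(\omega|x|^2)$. Under the prior, $x_E(\zeta)$ is uncorrelated with, and so independent of, the pair $(x(\zeta)-x_E(\zeta),P\zeta)$. Under a ridge measure on $V$, it follows that $x_E$ is standard Gaussian and independent of $x-x_E$. Therefore
\[
|\E\phi|\le|\E e^{i\omega Q_r}|=(1+4\omega^2)^{-r/4}\le r^{-\beta}.
\]
This bound holds for all mixtures as well, and for $\mu$ itself. The same calculation at frequency $2\omega$ gives $\E_\mu\phi^2\to1/2$. Since $\mu(|x|^2>4n)\to0$, we also have $\E_\mu(g\phi)\to1/2$. Finally $r^{-\beta}=o(\alpha)$, so $\E_\nu\phi\ge\alpha/4$ for large $r$. The distance is at least $(\alpha/4-r^{-\beta})/2$.
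\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The gap between fixed and random subspaces also occurs for one smooth model that does not vary with $r$. For the model of Proposition~\ref{prop:lowrand}, the event $\{|x_E|^2>r\}$ shows that every fixed subspace has error at least $\uP(r<Q_r\le(1+\gamma_{2r})r)\asymp r^{1/2-\beta}$.
\end{remark}

\section{Influence of observational noise}\label{sec:noise}

Let $\nu^\sigma$ be the posterior for $G=(F-y)/\sigma$, where $F:\cH\to\R^m$ is the forward model and $y$ is the data. The Lipschitz constant of $G$ grows as $\sigma\to0$, so the preceding bounds deteriorate. The RTO subspace removes this dependence.

Fix a linearization point $u_{\rm ref}$ at which $\nabla F$ has rank $m$. The RTO subspace of \cite{bcmw} is $W=\Gamma\,\nabla F(u_{\rm ref})^*\R^m$, and its projector $P$ is bounded on $\cH$. Let $X:\R^m\to W$ be an isometry for the Cameron--Martin norm. The following is a smooth, uniform, noise-free version of the invertibility hypothesis in \cite[Section~4.3]{bcmw}.

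\begin{assume}\label{as:rto}
The map $F$ is continuously differentiable, both $F$ and $\nabla F$ are $K$--Lipschitz, and $|y-F(0)|\le K$. For all $u$, the matrix $\nabla F(u)X$ has an inverse of norm at most $K$.
\end{assume}

\begin{theorem}\label{thm:noise}
Suppose that Assumption~\ref{as:rto} holds and $\gamma_i\le C_\gamma i^{-\beta}$ with $\beta>1$. There are $c>0$ and $r_0$, depending only on $K$, $m$, $C_\gamma$, and $\beta$, with the following property. For each $r\ge r_0$, there is a random subspace $V$ of dimension at most $r$, with law determined by $\Gamma$, $W$, and $r$, such that
\[
\sup_{0<\sigma\le1}d_{W+V}(\mu,\nu^\sigma)\le\exp\big(-c\,r^{\beta+1}\log r\big).
\]
\end{theorem}

\begin{proof}
Write $u=Xa+b$ with $b\in\ker P$. Under the prior, $a\sim\mu_m$ is independent of $b$. The law $\mu^\perp$ of $b$ is a nondegenerate Gaussian on $\ker P$ with covariance $\Gamma-XX^*\preceq\Gamma$. Its ordered eigenvalues are therefore at most $\gamma_i$.

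By Hadamard's theorem, a $C^1$ map of $\R^m$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Thus $F(Xa+b)=z$ has a unique solution $a=A(z,b)$. It satisfies
\[
A(F(0),0)=0,\qquad|A(z,b)-A(z',b')|\le K|z-z'|+K^2\|b-b'\| .
\]
Let $\nu^\perp$ be the law of $b$ under $\nu^\sigma$. To integrate out $a$, substitute $\eta=(y-F(Xa+b))/\sigma$. We find that $d\nu^\perp/d\mu^\perp$ is proportional to $\int e^{-\tilde\ell(\eta,b)}\mu_m(d\eta)$, where
\[
\tilde\ell(\eta,b)=\tfrac12|a|^2+\log\big(K^m|\det(\nabla F(Xa+b)X)|\big),\qquad a=A(y-\sigma\eta,b).
\]
For $\sigma\le1$, the map $(\eta,b)\mapsto a$ is uniformly Lipschitz, with norm at most $K^2$ at the origin. The logarithmic term is nonnegative. It is also uniformly Lipschitz, because $\|X\|\le\sqrt{\gamma_1}$ and
\[
\big|\log|\det J|-\log|\det J'|\big|\le mK\|J-J'\|
\]
whenever both inverses have norm at most $K$. Hence $\tilde\ell\in\cL_L$ on $\R^m\times\ker P$, with $L$ independent of $\sigma$.

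By Lemma~\ref{lem:marg}, Theorem~\ref{thm:upper} applies to $(\mu^\perp,\nu^\perp)$ uniformly in $\sigma$. Since $d_W(\mu,\mu^\perp)=d_W(\nu^\perp,\nu^\sigma)=0$, Lemma~\ref{lem:triangle} completes the proof.
\end{proof}

\begin{remark}
The formula for $\tilde\ell$, and hence the bound, remains valid at $\sigma=0$ for the law of $u$ given $F(u)=y$. Ridge mixtures can fail completely in this case. The model $F(u)=u_1+\frac12(1+\|u\|^2)^{1/2}$ satisfies Assumption~\ref{as:rto} with $u_{\rm ref}=0$. It is strictly convex, so each level set meets each line at most twice. Every ridge measure of finite rank has an independent Gaussian component in some direction, and so gives the level set probability zero. Every ridge mixture therefore has error one.
\end{remark}

\section{Example: 1D elliptic PDE}\label{sec:example}

The first example of \cite{bcmw} uses nine point observations of
\[
p(x)=1+\int_x^1\frac{q(t)}{1.5\,e^{u(t)}+0.1}\,dt ,
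\]
where $q$ is the bounded flux determined by the source and the boundary condition. The function $u\mapsto(1.5e^u+0.1)^{-1}$ is $2.5$--Lipschitz, so the forward model is Lipschitz on $L^2(0,1)$. The continuum limit of the prior used there is $u(t)=B(t)-B(1)/2$, for a Brownian motion $B$. Its covariance eigenvalues are $((2j-1)\pi)^{-2}$, each repeated twice. Thus $\beta=2$.

At any fixed noise level, Algorithm~\ref{alg:one} has error at most $\exp(-c\sqrt r)$ for large $r$. The subspace \eqref{eq:V} admits error at most $\exp(-c\,r^3\log r)$. Accuracy $\delta$ can therefore be reached with
\[
r=O\Big(\big(\log(1/\delta)/\log\log(1/\delta)\big)^{1/3}\Big)
\]
directions. This forward model is bounded, so it does not satisfy Assumption~\ref{as:rto}, and we do not claim uniformity in the noise for it.

\section{Discussion}

We have determined how accurately a posterior can be reached by moving a prior draw along $r$ directions chosen in advance. The algebraic error of low-rank approximation disappears when the subspace is random and the move depends on the entire draw. A small finite mixture does not suffice. Any $M$ subspaces of rank $r$ lie in one subspace of rank $Mr$, so Proposition~\ref{prop:lowalg} bounds their worst-case error below by $c(Mr)^{-\beta/2}$.

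These results concern what maps with the structure of RTO can represent. They do not establish a faster sampler, and the moves we construct do not solve the RTO least-squares problem. Algorithm~\ref{alg:one} is explicit, but it needs the normalizing constant $Z$ and one $r$--dimensional conditional draw. The couplings that attain the optimal rate come from duality, and we have not optimized their constants. A natural next step is to find randomly perturbed optimization problems, with computable proposal densities, that achieve part of this gain.

\appendix
\section{Marginalizing the data misfit}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:marg}]
Constants $C$ depend only on $L$ and $\tau>0$. From \eqref{eq:class} and Jensen's inequality,
\[
0\le\bar\ell(b)\le\E\,\ell(a+b)\le C(1+\|b\|^2).
\]
Let $\E_b$ denote expectation under the law of $a$ reweighted by $e^{\bar\ell(b)-\ell(a+b)}$. The relative entropy of this law with respect to the original one is $\bar\ell(b)-\E_b\,\ell(a+b)\le\bar\ell(b)$. Since $\E e^{\|a\|^2/(4\tau)}\le\sqrt2$, the variational formula for entropy gives
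\[
\E_b\|a\|^2\le4\tau\big(\bar\ell(b)+\log\sqrt2\big)\le C(1+\|b\|^2).
\]
A second application of Jensen's inequality yields
\[
\bar\ell(b')-\bar\ell(b)\le\E_b\big[\ell(a+b')-\ell(a+b)\big]\le C(1+\|b\|+\|b'\|)\,\|b-b'\| .
\]
Exchanging $b$ and $b'$ completes the proof.
\end{proof}

\end{document}
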